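\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tw}{\mathrm{tw}}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\Gen}{\mathit{Gen}}
\newcommand{\inc}{\mathsf{inc}\,}
\newcommand{\dec}{\mathsf{dec}\,}

\title{On the Path-Width of Runs with Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A run of an automaton with counters can be drawn as a path of moves in which every decrement is also linked to an earlier increment. The links can be chosen in many ways, and we study the tree-width and path-width of the best choice. For every fixed $d\geq 2$, we show that the worst case over runs with $d$ counters and $N$ moves is $\Theta(N^{1-1/d})$. It is $\Theta(N/\log N)$ for one stack with a fixed number $d\geq2$ of counters, and for two stacks or one queue with a fixed number $d\geq1$ of counters. The upper bounds do not depend on the size of the counter updates. The remaining combinations of stacks, queues and counters are covered by known results on planar graphs and expanders. We also show that, in a vector addition system with states, runs of bounded tree-width suffice to reach all reachable configurations exactly when the reachability set is semilinear.
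\end{abstract}

\section{Introduction}

Nested words \cite{AM} turn a run of a pushdown automaton into a graph. The moves form a path, and a further edge leads from each push to the pop that removes the pushed symbol. The same can be done for any number of stacks and queues. Madhusudan and Parlato \cite{MP} found that many decidability results for restrictions of these automata have one explanation: the graphs of the permitted runs are definable in monadic second-order logic (MSO) and have bounded tree-width.

Enea, Habermehl, Inverso and Parlato \cite{EHIP} asked how far this principle reaches, and tested it on integer linear programming (ILP). They represent a solution by a graph whose edges match the positive contributions to each equation with the negative ones. This brings in a new feature. The edges of a stack or a queue are dictated by the run, but the matching for an equation can be chosen. With the right choice, every solution of a system with $n$ variables has path-width at most $2n$, whatever the coefficients. They also proposed to join such solution graphs to the graphs of runs.

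Counters, the storage of Petri nets and Minsky machines, lie between the two settings. As in ILP, any increment can pay for any decrement. As with a stack, the increment has to come first. The choice matters a great deal. Always taking the most recent increment can give linear tree-width with three counters, and always taking the oldest can do so with two \cite{DSW}. In this paper we determine what the best choice achieves. Throughout, the numbers of stacks, queues and counters are fixed, and $N$ is the length of the run.

Our {\bf first contribution} concerns counters alone. Every run with $d\geq2$ counters has a graph of path-width $O(N^{1-1/d})$, and for some runs all graphs have tree-width $\Omega(N^{1-1/d})$. In this sense $d$ counters are exactly as wide as a $d$-dimensional grid. The upper bound allows zero tests and, like the bound for ILP, is independent of the coefficients.

Our {\bf second contribution} concerns counters combined with other storage. For one stack and at least two counters, the worst case jumps to $\Theta(N/\log N)$. The same holds for two stacks, or one queue, and at least one counter. So no fixed number of counters can play the part of a third stack, for which the width is known to be linear. Theorem~\ref{thm:main} gives the resulting classification. Whenever the width there is unbounded, its order is unchanged by adding the solution graphs of a fixed number of linear equations, which is the combination proposed in \cite{EHIP}.

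Our {\bf third contribution} locates the limit of the principle for vector addition systems with states (VASS), where we may also choose the run that leads to a given configuration. Bounded tree-width suffices for all reachable configurations if and only if bounded path-width does, if and only if the reachability set is semilinear. At the other extreme, for every $\varepsilon>0$ there is a VASS in which infinitely many configurations $M$ need tree-width at least $\|M\|^{1-\varepsilon}$, where $\|M\|$ is the sum of the counter values.

\medskip\noindent{\bf Organization of the paper.}
Sec.~\ref{sec:prelim} collects the results that we use. Sec.~\ref{sec:graphs} defines the graphs of a run and states the classification. The upper bounds are proved in Sec.~\ref{sec:upper} and the lower bounds in Sec.~\ref{sec:lower}. Sec.~\ref{sec:vass} treats VASS, and Sec.~\ref{sec:concl} lists open questions.

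\medskip\noindent{\bf Related Work.}
Separators of multi-stack graphs were studied by Galil, Kannan and Szemer\'edi \cite{GKS}. Building on the monotone expanders of Bourgain and Yehudayoff \cite{BY}, Dujmovi\'c, Sidiropoulos and Wood \cite{DSW} obtained expanders with three stacks and with two queues. We know of no earlier sublinear bound for three counters, or for a stack and two counters. The freedom to exchange tokens between causal graphs of a Petri net is classical \cite{BD}. Counters that may become negative, and are tested only at the end, behave differently from ours. They give multiple context-free languages \cite{Salvati,Ho}, and hence languages of bounded tree-width systems \cite{ABSSZ}.

Our proofs borrow several ideas. Lemma~\ref{lem:round} rounds fractional solutions in the manner of Beck and Fiala \cite{BF}. The induction on the number of counters recalls that of Rackoff \cite{Rackoff}, and the choice of a scale by averaging recalls Valiant's depth reduction \cite{Valiant}. The characterization of semilinear VASS combines theorems of Courcelle \cite{Courcelle} and Leroux \cite{Leroux} with the proportional schedule of \cite{EHIP}.

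\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Tree/path-width of graphs:}
A \emph{tree-decomposition} of a graph assigns a set of vertices, called a \emph{bag}, to each node of a tree. Each edge must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. The width is the maximum bag size minus one. The least width is the \emph{tree-width} $\tw$, or the \emph{path-width} $\pw$ if the tree has to be a path. Neither increases when passing to a minor.

We use the following standard fact \cite{Bodlaender}. If $O$ is a set of vertices of $G$, then there is a set $X$ of at most $\tw(G)+1$ vertices such that every component of $G-X$ contains at most half of $O$. A \emph{separator} of $G$ is a set $X$ such that every component of $G-X$ contains at most half of the vertices of $G$.

\medskip\noindent{\bf Planar graphs:}
We need separators of small cost.

\begin{theorem}[Djidjev \cite{Djidjev}]\label{thm:djidjev}
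A planar graph with non-negative vertex weights and vertex costs has a set of vertices of total cost $O\big((\sum_v \mathit{cost}(v)^2)^{1/2}\big)$ whose removal leaves components of at most $2/3$ of the total weight each.
\end{theorem}

\begin{corollary}\label{cor:planar}
Consider a planar graph with positive vertex weights $w(v)$ of sum $N$. Let $Q=\sum_v w(v)^2$ and $\theta>0$. One can remove vertices of total weight $O(\sqrt{QN/\theta})$ so that every remaining component has weight at most $\theta$.
\end{corollary}
\begin{proof}
Take the weights as costs, and apply Theorem~\ref{thm:djidjev} recursively to every component of weight above $\theta$. The treated components with weight in $(\theta(3/2)^i,\theta(3/2)^{i+1}]$ are disjoint, and there are at most $(2/3)^iN/\theta$ of them. By Cauchy--Schwarz, the weight removed in treating them is $O(\sqrt{(2/3)^iQN/\theta})$. Sum over $i\geq0$.
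\end{proof}

\noindent{\bf Vector addition systems with states (VASS):}
A VASS is a finite automaton whose transitions carry vectors in $\mathbb Z^d$, together with an initial configuration. A \emph{configuration} $M$ consists of a state and a vector in $\mathbb N^d$, whose sum of entries is written $\|M\|$. A \emph{computation} starts in the initial configuration and follows transitions, adding their vectors, without making any entry negative. A set of vectors is \emph{semilinear} if it is definable in Presburger arithmetic. A set of configurations is semilinear if it is so in each state.

\begin{theorem}[Courcelle \cite{Courcelle}]\label{thm:courcelle}
Fix $k$ and an MSO sentence over graphs with finitely many vertex and edge labels. The vectors that count the vertex labels in its finite models of tree-width at most $k$ form a semilinear set.
\end{theorem}

\begin{theorem}[Leroux \cite{Leroux}]\label{thm:leroux}
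If the reachability set of a VASS is semilinear, then there are sequences of transitions $w_1,\dots,w_m$ such that every reachable configuration is reached by a computation in $w_1^*\cdots w_m^*$.
\end{theorem}

Leroux works without states. His theorem transfers by the usual encoding, which has one more counter for each state and each transition and simulates a transition in two steps.

\section{Graph representation for runs}\label{sec:graphs}

The graphs of a run depend only on how it uses its storage, so we omit states and input letters. We think of a counter as a stock of tokens, from which each move first takes some tokens and to which it then adds some. Amounts may be real numbers, which is convenient in the proofs.

Edges on an ordered set are written $(u,v)$ with $u<v$. Two edges $(u,v)$ and $(u',v')$ \emph{cross} if $u<u'<v<v'$, and are \emph{nested} if $u<u'<v'<v$.

\begin{definition}
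A \emph{run} of \emph{type} $(s,q,d)$ is a finite linearly ordered set $V$ of \emph{positions}, equipped with $s$ stacks, $q$ queues and $d$ counters. A \emph{stack} is a matching on $V$ without crossing edges. A \emph{queue} is a matching on $V$ without nested edges. A \emph{counter} is a pair of functions $a,b:V\to\mathbb R_{\geq0}$, its \emph{consumption} and \emph{production}, such that
\begin{equation}\label{eq:counter}
\sum_{v\leq t}a(v)\leq\sum_{v<t}b(v)\quad\text{for all }t\in V,
\qquad\text{and}\qquad \sum_v a(v)=\sum_v b(v).
\end{equation}
The \emph{length} of the run is $|V|$. In a \emph{unit run}, every pair $(a(v),b(v))$ is $(0,0)$, $(0,1)$ or $(1,0)$.
\end{definition}

Non-zero initial and final counter values are modelled by a first position that produces the former and a last position that consumes the latter.

\begin{definition}
A \emph{flow} for a counter is a non-negative function $f$ on the pairs $u<v$ with $\sum_v f(u,v)=b(u)$ and $\sum_u f(u,v)=a(v)$. Its \emph{edges} are the pairs with $f(u,v)>0$. A \emph{graph of a run} $\rho$ has vertex set $V$. It contains the \emph{time edges} between consecutive positions, the edges of all stacks and queues, and the edges of one flow for each counter. We write $\tw(\rho)$ and $\pw(\rho)$ for the least tree-width and the least path-width of a graph of $\rho$.
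\end{definition}

\begin{example}
Two increments followed by two decrements have two integer flows, with edges $(1,3),(2,4)$ and $(1,4),(2,3)$. Exchange the second and third moves. Then only $(1,2),(3,4)$ is left, although the corresponding linear equation still has two matchings.
\end{example}

The value of a counter between two positions equals the amount of flow passing over that point. Zero tests can therefore be read off any graph of the run, and need no edges of their own.

\begin{proposition}\label{prop:flows}
Non-negative functions $a,b$ satisfy \eqref{eq:counter} iff they have a flow. In that case they have a flow without nested edges, the \emph{FIFO flow}, and a flow without crossing edges, the \emph{LIFO flow}. If $a$ and $b$ are integer-valued, then the edges of any flow include those of an integer flow.
\end{proposition}
\begin{proof}
A flow gives \eqref{eq:counter} by summation. Conversely, scan the positions in order and serve $a(v)$ from what was produced before $v$ and is still unused. By \eqref{eq:counter}, there is always enough and nothing is left at the end. Using the oldest tokens first avoids nesting, and using the youngest first avoids crossing. The last claim is the integrality of the transportation polytope.
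\end{proof}

We can now state the classification, in which a queue counts as two stacks.

\begin{theorem}\label{thm:main}
Fix a type $(s,q,d)$ and let $\sigma=s+2q$. The maximum of $\tw(\rho)$ over the runs of this type and of length at most $N$ is as follows.
\begin{center}
\begin{tabular}{lll}
\textup{(a)} & $\sigma+d\leq1$ & at most $2$\\
\textup{(b)} & $\sigma+d=2$ & $\Theta(\sqrt N)$\\
\textup{(c)} & $\sigma=0$ and $d\geq3$ & $\Theta(N^{1-1/d})$\\
\textup{(d)} & $\sigma\in\{1,2\}$ and $\sigma+d\geq3$ & $\Theta(N/\log N)$\\
\textup{(e)} & $\sigma\geq3$ & $\Omega(N)$ for infinitely many $N$
\end{tabular}
\end{center}
In \textup{(b)--(e)} the same bounds hold for $\pw(\rho)$, and the lower bounds are attained by unit runs. The constants depend only on the type.
\end{theorem}

The new cases are (c) and (d). The others follow from known facts, and we include the short derivations. In particular, (a) holds because a path together with a set of non-crossing edges is outerplanar.

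\section{Sublinear path-width}\label{sec:upper}

For a type $\tau$ and a real $x\geq1$, let $p_\tau(x)$ be the maximum of $\pw(\rho)+1$ over the runs of type $\tau$ and length at most $x$. For $x<1$ put $p_\tau(x)=0$.

We modify flows by \emph{rerouting}. Take a set of edges of a flow. The amounts that they carry out of and into each position define a counter, by Proposition~\ref{prop:flows}. If we replace this part of the flow by any flow for that counter, we again obtain a flow for the original one. Disjoint sets of edges can be rerouted independently.

In particular, once flows for $\rho$ are fixed, every set $U$ of positions \emph{induces} a run of the same type, given by the stack, queue and flow edges inside $U$. Any graph of the induced run can be installed by rerouting. Afterwards every edge inside $U$ belongs to that graph, and no other edge has changed.

\begin{lemma}\label{lem:rec}
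Let $\rho$ have type $\tau$ and length $N$. If some graph of $\rho$ has a separator $X$, then $\pw(\rho)+1\leq|X|+p_\tau(N/2)$.
\end{lemma}
\begin{proof}
In each component left by $X$, install a graph of least path-width of the induced run. Concatenate the path-decompositions and add $X$ to every bag.
\end{proof}

If $\sigma+d\leq2$, then every run has a planar graph. Indeed, two stacks or LIFO flows can be drawn on the two sides of the path. For a queue, draw the path along a cylinder and let each edge wind once around it at uniform speed. These curves are disjoint, because the left ends and the right ends come in the same order. Corollary~\ref{cor:planar}, with unit weights and $\theta=N/2$, and Lemma~\ref{lem:rec} now give the upper bound in (b).

The other upper bounds come from treating parts of a counter as constraints of an ILP instance. An \emph{equation} on $V$ is a function $e:V\to\mathbb R$ with $\sum_v e(v)=0$. A \emph{transport} for $e$ assigns non-negative amounts to the pairs $u,v$ with $e(u)>0>e(v)$, so that $u$ sends $e(u)$ in total and $v$ receives $-e(v)$. Its edges are the pairs with a positive amount. These are the solution graphs of \cite{EHIP}, and they ignore the order of $V$.

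A \emph{bundle} is a non-empty set of edges of one flow in which every left end precedes every right end. The net amounts that it carries out of the positions form an equation. Every transport for this equation goes forward in time, so a bundle can be rerouted along \emph{any} of these transports.

The next lemma says that, once a run has been broken into small pieces, each equation costs only about as much as decomposing one piece.

\begin{lemma}\label{lem:round}
Let $V$ be partitioned into a set $X_0$ and \emph{pieces} of size at most $\theta$, where each piece is the set of positions of a run of type $\tau$. Let $e_1,\dots,e_m$ be equations on $V$. Then one can choose a graph of each of these runs and a transport for each equation so that their union, as a graph on $V$, has a separator $X\supseteq X_0$ with
\[
|X|\leq|X_0|+(m+1)\sum_{i\geq0}p_\tau(\theta/2^i).
\]
\end{lemma}
\begin{proof}
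We maintain a set $X$, a family of \emph{active} pieces, and a function $\chi:V\to[0,1]$ that is constant on each active piece and satisfies
\begin{equation}\label{eq:fair}
\sum_v\chi(v)=|V|/2,\qquad \sum_v\chi(v)e_j(v)=0\quad(1\leq j\leq m).
\end{equation}
Initially $X=X_0$, all pieces are active, and $\chi=1/2$ everywhere. At the start of round $i=0,1,\dots$, each active piece has size at most $\theta/2^i$.

In round $i$, regard the values of $\chi$ on the active pieces as variables in $[0,1]$, and keep the other values fixed. The $m+1$ equalities \eqref{eq:fair} define a non-empty polytope. Move $\chi$ to one of its vertices, where at most $m+1$ variables lie strictly between $0$ and $1$. The pieces with value $0$ or $1$ become \emph{frozen}, and receive arbitrary flows. For each of the at most $m+1$ other pieces, choose a graph of least path-width and a separator of it with at most $p_\tau(\theta/2^i)$ vertices. Add this separator to $X$. The components that it leaves, with their induced runs, are the active pieces of the next round. The flows that they eventually receive are installed by rerouting.

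When $\theta/2^i<1$, no active piece is left and $X$ has the required size. Every edge of the chosen graphs meets $X$ or lies inside a frozen piece, and $\chi$ takes only the values $0$ and $1$ outside $X$.

By \eqref{eq:fair}, both $\chi e_j$ and $(1-\chi)e_j$ are equations. Choose any transport for each of them. The sum is a transport for $e_j$ with no edge between a position of value $1$ and a position of value $0$. Hence $\chi$ is constant on each component left by $X$ in the union. By the first equality in \eqref{eq:fair}, each of the values $0$ and $1$ is taken at most $|V|/2$ times, so $X$ is a separator.
\end{proof}

For counters alone we use the following alternative. Either no token survives a given interval of time, and then the interval separates the past from the future, or some counter is so well stocked that it can be ignored inside the interval.

\begin{theorem}\label{thm:counters}
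For $d\geq2$ and $\tau=(0,0,d)$, we have $p_\tau(N)=O(N^{1-1/d})$.
\end{theorem}
\begin{proof}
We use induction on $d$, the case $d=2$ being planar. Let $d\geq3$, and take a run of length $N$ with its FIFO flows. Put $S=\lceil N^{1-1/d}\rceil$, and cut the positions into $k=O(N^{1/d})$ consecutive \emph{windows} of size at most $S$. A window is \emph{covered} if some flow edge starts before it and ends after it. The counter of that edge has no edge inside the window, since the two edges would be nested.

The first and the last window are not covered. Start at the window of position $\lceil N/2\rceil$, and let $I^-$ and $I^+$ be the nearest uncovered windows to the left and to the right. Both are the starting window if it is uncovered. Let $U$ be the set of positions strictly between them. Removing $I^-\cup I^+$ leaves three sets with no edges between them: the positions before $I^-$, the set $U$, and the positions after $I^+$. The first and the third have size at most $N/2$. It remains to split $U$.

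Let $X_0$ consist of the last position of each window in $U$, and let the rest of each such window be a piece. All windows in $U$ are covered. So the run induced on a piece has an idle counter, and we regard it as a run of type $\tau'=(0,0,d-1)$.

For each counter and all $i<j$, the edges from the $i$-th to the $j$-th window of $U$ form a bundle, if there are any. As no edges are nested, the pairs $(i,j)$ that occur for one counter form a chain in the componentwise order. There are therefore at most $2dk$ bundles. Every edge inside $U$ lies in a piece, lies in a bundle, or meets $X_0$.

Apply Lemma~\ref{lem:round} to $U$, these pieces and the equations of these bundles, and reroute accordingly. Together with $I^-\cup I^+$, the resulting set is a separator of a graph of the whole run. By induction $p_{\tau'}(x)=O(x^{(d-2)/(d-1)})$, so this separator has size at most
\[
2S+k+(2dk+1)\cdot O\big(S^{(d-2)/(d-1)}\big)=O(N^{1-1/d}).
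\]
Lemma~\ref{lem:rec} gives $p_\tau(N)\leq O(N^{1-1/d})+p_\tau(N/2)$, and the theorem follows.
\end{proof}

In the presence of a stack, an uncovered window need not separate anything. We then turn the counters into equations altogether. The \emph{span} of a bundle is the smallest interval of positions that contains all its ends.

\begin{lemma}\label{lem:bundles}
In a run of length $N$, the edges of a FIFO flow can be partitioned into bundles whose spans have total size at most $3N$.
\end{lemma}
\begin{proof}
From left to right, cut the positions into maximal intervals $E_1,E_2,\dots$ that contain no edge of the flow. The edges starting in $E_i$, if any, form a bundle. If $E_{i+2}$ exists, then by maximality some edge leads from $E_{i+1}$ to the first position of $E_{i+2}$. No edge from $E_i$ can end beyond that position, as the two edges would be nested. So the span has size at most $|E_i|+|E_{i+1}|+1$.
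\end{proof}

\begin{theorem}\label{thm:planar}
If $\tau=(s,q,d)$ and $s+2q\leq2$, then $p_\tau(N)=O(N/\log N)$.
\end{theorem}
\begin{proof}
We may assume $d\geq1$. Let $h(x)=x/\ln(x+8)$. The function $h(x)/\sqrt x$ is increasing, so
\[
h(x/2)\leq h(x)/\sqrt2\qquad\text{and}\qquad\sum_{i\geq0}h(x/2^i)\leq4h(x).
\]
We prove $p_\tau(N)\leq Kh(N)$ by induction on $N$. Below, $N$ exceeds a threshold that depends on $d$ but not on $K$. Smaller $N$ are handled by taking $K$ large. Take a run of length $N$ with its FIFO flows, and put $L=\ln N$ and $c=48d$.

\emph{Choosing a scale.} Apply Lemma~\ref{lem:bundles} to each counter, and let $\ell_T$ be the size of the span of a bundle $T$. Then $\sum_T\ell_T\leq3dN$. Let $\Lambda$ range over the powers of two in $[N^{1/4},N^{1/2}]$, of which there are at least $L/4$. For each $\ell$, two geometric series give $\sum_\Lambda\min(\ell^2/\Lambda,\Lambda)\leq4\ell$. Hence some $\Lambda$ satisfies
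\[
\sum_T\min(\ell_T^2/\Lambda,\Lambda)\leq cN/L.
\]
Call $T$ \emph{short} if $\ell_T\leq\Lambda$ and \emph{long} otherwise, and let $m$ be the number of long bundles. Since $L\leq\Lambda\leq N/L$, we obtain
\begin{equation}\label{eq:scale}
N+\sum_{T\text{ short}}\ell_T^2\leq\frac{2c\Lambda N}{L},
\qquad m+1\leq\frac{2cN}{\Lambda L}.
\end{equation}

\emph{Short bundles.} Cut the positions into consecutive \emph{blocks} $B_1,B_2,\dots$, where $B_1$ is the first position. If the span of some short bundle starts in $B_i$ and ends after it, let $B_{i+1}$ extend to the rightmost end of such a span. Otherwise let $B_{i+1}$ be a single position. Each short bundle then lies in one block or in two consecutive blocks. Each block $B_{i+1}$ of size above one lies in a short span that starts in $B_i$, so different blocks are assigned different spans. By \eqref{eq:scale}, $\sum_i|B_i|^2\leq2c\Lambda N/L$.

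The time, stack and queue edges form a planar graph. Contract each block to a vertex weighted by its size. The result is planar, and consecutive blocks are adjacent in it. Apply Corollary~\ref{cor:planar} with
\[
\theta=\frac{\Lambda L}{320c},\qquad\text{so that}\quad N^{1/4}\leq\theta\leq N/2.
\]
The removed blocks form a set $X_0$ of at most $CN/L$ positions, where $C$ depends only on $d$. The remaining components give pieces of at most $\theta$ positions. Every edge outside the long bundles meets $X_0$ or lies inside a piece.

\emph{Long bundles.} Give each piece the run of type $\tau$ defined by the stack edges, queue edges and edges of short bundles inside it. Apply Lemma~\ref{lem:round} with the $m$ equations of the long bundles, and reroute accordingly. By induction,
\[
\sum_{i\geq0}p_\tau(\theta/2^i)\leq4Kh(\theta)\leq\frac{16K\theta}{L}=\frac{K\Lambda}{20c}.
\]
With \eqref{eq:scale}, the resulting separator has size at most $(C+K/10)N/L$. For $K\geq10C$ this is at most $KN/(5L)\leq Kh(N)/4$. By Lemma~\ref{lem:rec}, the path-width of the run plus one is at most $Kh(N)/4+Kh(N)/\sqrt2\leq Kh(N)$.
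\end{proof}

This proves the upper bounds of Theorem~\ref{thm:main}. They extend to runs that are subject to linear equations, for instance on the numbers of occurrences of the transitions.

\begin{corollary}
Fix a type in case \textup{(b)}, \textup{(c)} or \textup{(d)} of Theorem~\ref{thm:main}, and let $w(N)$ be the corresponding bound. For every run of length $N$ and any $m$ equations on its positions, there are a graph of the run and transports for the equations whose union has path-width $O((m+1)\,w(N))$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:round}, with the whole run as the only piece, gives a separator of size $O((m+1)w(N))$. On each remaining component the flows induce a run and the transports induce $m$ equations. Recurse as in Lemma~\ref{lem:rec}, and use $\sum_i w(N/2^i)=O(w(N))$, with $w=h$ in case (d).
\end{proof}

\section{Runs of large tree-width}\label{sec:lower}

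A lower bound has to defeat every choice of flows. Think of a cut as a colouring of the positions with two colours. If a counter is filled and then emptied, a cheap cut must colour the increments and the decrements in nearly the same proportions, whatever the flow. We use this to produce larger and larger sets of tokens that a cheap cut must leave almost monochromatic. One counter holds a set of tokens, which is compared $r$ times with sets produced recursively by the other counters. Then each of its tokens is replaced by $r$ new ones.

Fix $r\geq2$. For $j\geq2$, the program $\Gen_j$ is the following. Each pair of brackets is one move, and the right column names the resulting intervals of positions.
\begin{center}
\begin{tabular}{l@{\qquad}l}
repeat $r^{j-1}$ times: $[\inc x_j]$ & $D_0$\\
for $i=1,\dots,r$: &\\
\qquad call $\Gen_{j-1}$ & $U_i$\\
\qquad repeat $r^{j-1}$ times: $[\dec x_j,\ \dec y_{j-1},\ \inc z_j]$ & $C_i$\\
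\qquad repeat $r^{j-1}$ times: $[\dec z_j,\ \inc x_j]$ & $D_i$\\
repeat $r^{j-1}$ times: $\{\,[\dec x_j]$; repeat $r$ times: $[\inc y_j]\,\}$ & $A$
\end{tabular}
\end{center}
In $\Gen_2$, the call and the operation $\dec y_1$ are omitted. The \emph{output} $O$ of a call is the set of its $r^j$ positions $[\inc y_j]$. Let $A'=A\setminus O$, and let $O_i$ be the output of $U_i$. In the outermost call we keep the output positions but give them no effect. This defines a unit run $\rho_{j,r}$. Its length $N_j$ satisfies $N_j\leq rN_{j-1}+4r^j$ with $N_1=0$, so $N_j\leq4jr^j$.

Each counter is repeatedly filled from zero by a set of positions and then emptied by another set of the same size. We call such a pair of sets a \emph{batch}. Besides those of its subcalls, a call has the batches $(D_{i-1},C_i)$, $(C_i,D_i)$, $(D_r,A')$ and, for $j\geq3$, $(O_i,C_i)$. A \emph{wiring} of $\rho_{j,r}$ consists of the time edges and one perfect matching for each batch, with parallel edges kept. Its maximum degree is at most $5$.

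\begin{lemma}\label{lem:wiring}
Every wiring of $\rho_{j,r}$ has tree-width at least $r^{j-1}/20-1$.
\end{lemma}
\begin{proof}
Fix a set $Z$ of positions, and say that an edge is \emph{cut} if exactly one of its ends is in $Z$. For a non-empty set $P$ of positions put
\[
\xi(P)=|P\cap Z|/|P|,\qquad\varphi(P)=\min(\xi(P),1-\xi(P)).
\]
We show by induction on $j$ that the number $\delta$ of cut edges inside a call of $\Gen_j$ satisfies
\begin{equation}\label{eq:cut}
\delta\geq r^{j-1}\varphi(O).
\end{equation}
Put $n=r^{j-1}$. A batch $(P,P')$ of the call has at least $n|\xi(P)-\xi(P')|$ cut edges. The interval $A$ consists of $n$ groups of consecutive positions, each with one position in $A'$ and $r$ positions in $O$. A group with no cut time edge contributes equally to $\xi(A')$ and $\xi(O)$, and for any other group the contributions differ by at most $1/n$. So at least $n|\xi(A')-\xi(O)|$ time edges inside $A$ are cut.

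Let $\delta_0$ count the cut edges in the call's own batches and the cut time edges inside $A$. For $j=2$ put $O_i=C_i$. The triangle inequality along $O_i,C_i,D_i,C_{i+1},\dots,D_r,A',O$ gives
\[
n\,|\xi(O_i)-\xi(O)|\leq\delta_0\qquad(1\leq i\leq r).
\]
Let $\delta_i$ count the cut edges inside $U_i$ if $j\geq3$, and the cut time edges inside $C_i$ if $j=2$. Then $\delta_i\geq r^{j-2}\varphi(O_i)$, by induction in the first case and because $C_i$ is a path in the second. Hence $n\varphi(O)\leq\delta_0+r\delta_i$ for each $i$. Averaging over $i$ gives $n\varphi(O)\leq\delta_0+\delta_1+\dots+\delta_r\leq\delta$, which is \eqref{eq:cut}.

Now let the wiring have tree-width $k$, and let $O$ be the outermost output. Choose $X$ with $|X|\leq k+1$ such that each remaining component contains at most half of $O$. Add components and vertices of $X$ to $Z$, one at a time, until $\xi(O)\geq1/4$. Then $\xi(O)\leq3/4$, and every cut edge meets $X$. By \eqref{eq:cut}, $5(k+1)\geq r^{j-1}/4$.
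\end{proof}

The batches can be stored much more economically than in the program.

\begin{lemma}\label{lem:store}
For each of the types $(0,0,j)$ and $(1,0,2)$, there is a unit run on the positions of $\rho_{j,r}$ all of whose graphs contain a wiring of $\rho_{j,r}$, up to parallel edges.
\end{lemma}
\begin{proof}
A batch is \emph{alive} from its first increment to its last decrement, inclusive. Consider the batches inside a call of $\Gen_j$, together with the batch filled by its output. At most $j$ of them are alive at any position of the call. Indeed, at most two are alive in $D_i$ and in $A$. Three are alive in $C_i$, or two if $j=2$. In $U_i$ we have $(D_{i-1},C_i)$ and, by induction, at most $j-1$ others.

Intervals that overlap at most $j$ deep can be coloured with $j$ colours so that those of one colour are disjoint. Use one counter for each colour. A counter is zero just before and just after each of its batches, so by Proposition~\ref{prop:flows} every flow contains a perfect matching for each batch.

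For the second type, replace all increments and decrements of $x_2,\dots,x_j$ by pushes and pops on one stack. Every call restores the stack, so the pushes of a batch are matched with its own pops. No two batches of the $y$-counters are alive together, so they can share one counter. The same holds for the $z$-counters.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
\emph{Counters and stacks.} For $d\geq2$ counters, take $j=d$ and $r=\lfloor(N/4d)^{1/d}\rfloor$. Lemmas~\ref{lem:wiring} and~\ref{lem:store} give tree-width $\Omega(N^{1-1/d})$. For one stack and two counters, take $r=2$ and the largest $j$ with $4j2^j\leq N$. They give $\Omega(2^j)=\Omega(N/\log N)$. Replacing a counter of a unit run by the stack given by its LIFO flow cannot decrease the width, and neither can adding idle storage. This settles (b), (c) and (d) for $q=0$.

\emph{One queue.} Enqueue $r$ items, and then repeat $r^2$ times a dequeue followed by an enqueue. Contracting each of these pairs gives a graph that contains the $r\times r$ grid, which settles (b).

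\emph{One queue and one counter.} Enqueue $n=2^k$ items. Then, for $j=0,\dots,k-1$, execute the following gadget $n/2^{j+1}$ times:
\begin{center}
\begin{tabular}{l}
repeat $2^j$ times: $[\mathsf{dequeue},\ \inc y]$\\
repeat $2^j$ times: $\{\,[\mathsf{dequeue},\ \dec y];\ [\mathsf{enqueue}];\ [\mathsf{enqueue}]\,\}$
\end{tabular}
\end{center}
The run has length $(2k+1)n$. Each initial enqueue is an output of level $0$, and the $2^{j+1}$ enqueues of a gadget form an output $O$ of level $j+1$. The two loops of the gadget dequeue two outputs $O_1,O_2$ of level $j$.

Assign to a gadget its time and counter edges and the queue edges entering it. With the notation of Lemma~\ref{lem:wiring}, we claim that the gadgets leading to an output $O$ of level $j$ have at least $2^{j-1}\varphi(O)$ cut edges. At level $0$ we have $\varphi(O)=0$. For $O$ of level $j+1$, let $\delta_0$ count the cut edges of its own gadget, and let $\delta_i$ count those of the gadgets leading to $O_i$. As before, $2^j|\xi(O_i)-\xi(O)|\leq\delta_0$. Thus $2^j\varphi(O)\leq\delta_0+2\delta_i$ for $i=1,2$, and averaging proves the claim. The last paragraph of the proof of Lemma~\ref{lem:wiring} now gives tree-width $\Omega(n)$ for every integer flow, which settles (d).

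\emph{Case (e).} There are infinite families of bounded-degree expanders, and hence of graphs of linear tree-width, whose edges split under a suitable vertex order into three non-crossing sets, or into two non-nesting sets \cite{DSW}. After subdividing each edge a bounded number of times, one non-crossing and one non-nesting set also suffice \cite{DW}. Replace each vertex by consecutive positions, one for each incident edge, ordered so that the sets become stacks and queues. The resulting run has linear length, and its graph has the expander as a minor.
\end{proof}

\section{Bounded width for VASS}\label{sec:vass}

To decide reachability, it is enough to have one narrow run for each reachable configuration. A computation of a VASS gives a run of type $(0,0,d)$ in which each transition consumes the negative part of its vector and produces the positive part. Two extra positions account for the initial and final values. For a reachable configuration $M$, let $\tw(M)$ and $\pw(M)$ be the minima of $\tw(\rho)$ and $\pw(\rho)$ over the runs of computations that reach $M$.

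\begin{theorem}\label{thm:semilinear}
For every VASS the following are equivalent:
\textup{(1)} $\tw(M)$ is bounded on the reachable configurations;
\textup{(2)} $\pw(M)$ is bounded on the reachable configurations;
\textup{(3)} the reachability set is semilinear.
\end{theorem}
\begin{proof}
Clearly (2) implies (1). Assume (1). By Proposition~\ref{prop:flows} we may use integer flows, and their values are bounded by the entries of the transitions and of the initial vector. Label positions by transitions, and flow edges by their counter and value. For each target state, an MSO sentence can express the following: the time edges form a path through all vertices, the labels spell a path of the automaton from the initial to the target state, flow edges go forward, and all outflows and inflows are correct, the inflow of the last position being unconstrained. By Theorem~\ref{thm:courcelle}, the transition counts of the models of any fixed bounded tree-width form a semilinear set. The vector reached is an affine function of these counts, so (3) holds.

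Assume (3), and take $w_1,\dots,w_m$ from Theorem~\ref{thm:leroux}. Consider a computation $w_1^{n_1}\cdots w_m^{n_m}$, omitting the factors with $n_i=0$. Inside each copy of $w_i$, serve consumption from earlier production of the same copy as far as possible. The copy then still consumes $a_i$, the least vector from which $w_i$ can be executed, and produces some vector $b_i$. Contract each copy to a single position with these amounts. Flows of the contracted run lift to the original one, and bag sizes grow by a factor of at most $\max_i|w_i|$. So it suffices to bound the path-width of the contracted run.

Let $c_i=\min(a_i,b_i)$, componentwise, and send $c_i$ from each copy of $w_i$ to the next. The factor $w_i^{n_i}$ as a whole then still consumes $c_i+n_i(a_i-c_i)$ and produces $c_i+n_i(b_i-c_i)$. The first of these is the least vector from which $w_i^{n_i}$ can be executed. So the factors and the two extra positions form a run, for which we fix flows $F$.

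We let all factors advance at proportional speeds. For $t\in(0,1]$, let $v_i(t)$ be copy number $\lceil tn_i\rceil$ of $w_i$. Place the consumption $c_i$ on the first copy and $n_i(a_i-c_i)$ on $v_i(t)$. Place the production $c_i$ on the last copy and $n_i(b_i-c_i)$ on $v_i(t)$. Split $F$ in proportion to these amounts, and average over $t$. Together with the amounts sent between consecutive copies, every copy now consumes $a_i$ and produces $b_i$. We have thus obtained flows for the contracted run.

Let the bag for $t$ contain the two extra positions and, for each $i$, the first copy, the last copy, $v_i(t)$ and the next copy of $w_i$, if any. Every edge lies in a bag, and each position lies in the bags of an interval of values of $t$. Listing the bags by increasing $t$ gives a path-decomposition of width at most $4m+1$, so (2) holds.
\end{proof}

Semilinearity of the reachability set is decidable \cite{Hauschildt,GRE}, and therefore so are (1) and (2). When they fail, the freedom to choose the computation may be of little help.

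\begin{theorem}\label{thm:fixed}
For every $\varepsilon>0$ there is a VASS with infinitely many reachable configurations $M$ such that $\tw(M)\geq\|M\|^{1-\varepsilon}$, although $M$ is reached by a computation of length $O(\|M\|)$.
\end{theorem}
\begin{proof}
Fix $j\geq2$ with $1/j<\varepsilon$. Inline the calls of $\Gen_j$, and write its loops as nests of loops with $r$ iterations each. The program text is now independent of $r$. The VASS first guesses $r$. It stores $r$ in a counter that is not touched again, and in a counter $u_\ell$ for each loop $\ell$ of the text. It then executes the program, implementing $\ell$ with three further counters as follows:
\begin{center}
\begin{tabular}{l}
$[\inc e_\ell]$\\
any number of times: $\{\,[\dec u_\ell,\ \inc u'_\ell,\ \inc i_\ell]$; the body of $\ell\,\}$\\
any number of times: $[\dec u'_\ell,\ \inc u_\ell]$
\end{tabular}
\end{center}
Let $M_r$ be the final configuration of the computation in which every loop makes $r$ iterations and then restores $u_\ell$. Both $\|M_r\|$ and the length of this computation are $\Theta(r^j)$.

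Any computation that reaches $M_r$ has guessed $r$. Since $u_\ell+u'_\ell=r$ from then on, each execution of $\ell$ makes at most $r$ iterations. Since $i_\ell=r\,e_\ell$ in $M_r$, each makes exactly $r$. The computation is therefore $\rho_{j,r}$ with extra positions inserted, and each of its graphs has a wiring as a minor, up to parallel edges. Lemma~\ref{lem:wiring} gives $\tw(M_r)\geq r^{j-1}/20-1$, which exceeds $\|M_r\|^{1-\varepsilon}$ for large $r$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The freedom to choose a matching gives bounded path-width for ILP. We have determined how much of it survives when the matching must respect time. It yields width $\Theta(N^{1-1/d})$ for $d\geq2$ counters, and it keeps the width at $O(N/\log N)$ when up to two stacks or one queue are added. For VASS, bounded width on these graphs accounts for exactly the semilinear reachability sets.

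Some questions remain. The VASS of Theorem~\ref{thm:fixed} needs more than $j$ counters to force the exponent $1-1/j$, and we do not know the best exponent in a given dimension when the computation may be chosen. We have not optimized the dependence of the constants on $d$. It would also be interesting to know which growth rates occur for the runs of a single VASS, and whether the rate can be computed from its description.

\end{document}
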